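# A minimum principle and a Slater type condition for non-differentiable multiobjective mixed symmetric duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed symmetric dual programs of Li and Gao, whose objectives consist of a $C^2$ kernel and support functions. Their strong and converse duality theorems require definite Hessians and linearly independent gradients. Under generalized convexity, we replace both requirements by a minimum principle. To a weakly efficient dual solution we attach a contact set, and on it a first order residual of the primal optimality conditions. Every bounded component of a sublevel set of this residual contains a zero, which gives a common solution of the two programs. Hence the set of common solutions is nonempty and bounded if and only if the set of minimizers of the residual is. This is the case if the contact set is nonempty and either is bounded or, under $F$-convexity, satisfies a Slater type condition. The point and the weights may change. For properly efficient solutions the new weights can be taken positive, and then all objective values agree.

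**MS Classification:** 90C29; 90C46.

**Keywords:** symmetric duality, converse duality, generalized convexity, support function, Slater condition

## 1 Introduction

Symmetric duality goes back to Dorn [1] and Dantzig et al. [2]. Weir and Mond [3] carried it over to several objectives, and Mond and Schechter [4] to objectives with support functions. Mixed models, in which the variables are split into two blocks, were studied by Yang et al. [5] and Mishra et al. [6]. Li and Gao [7] treated the multiobjective mixed model under $F$-convexity with a convex functional $F$, and proved a converse duality theorem. That theorem assumes that two weighted Hessians are definite of the same sign and that two families of gradients are linearly independent.

Cone constrained and higher order models appear in Agarwal et al. [8] and Ahmad et al. [9], and Debnath et al. [10] removed one hypothesis from a higher order strong duality theorem. To our knowledge, the theorems in this line retain nondegeneracy conditions at the given solution. Two results on scalar minimax problems are also close to our subject. Guo et al. [11] derived optimality conditions through Wolfe duality when the inner problem is concave. Thoma et al. [12] showed that minimax points of certain invex-incave functions are saddle points, under a continuity assumption on the best responses.

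The hypotheses of [7] are restrictive. Linear independence forces the solution onto the boundary of the orthant, and definiteness excludes every kernel that is affine in the relevant variable.

In this paper, we prove strong and converse duality for $C^2$ kernels without either hypothesis. We use a consequence of the generalized convexity in [7]. Given a weakly efficient dual solution, consider the nonnegative values of its first variable that give the same objective vector. This contact set may be unbounded and need not be convex. Theorem 3.3 shows that, if it is nonempty, converse duality can fail only when all components of all sublevel sets of a first order residual are unbounded. This yields a necessary and sufficient condition for a nonempty bounded set of common solutions, in the spirit of Gauvin's theorem on multipliers [13], and a Slater type sufficient condition. The point and the weights must be allowed to change, and Theorem 3.4 gives conditions under which the weights are preserved. Section 4 compares the results with [7] and shows by examples that the hypotheses cannot be omitted.

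## 2 Preliminaries

For vectors, $x\geqq y$ and $x>y$ are meant componentwise, $|\cdot|$ is the Euclidean norm, and $e=(1,\dots,1)\in\mathbf R^l$. The symbols $\nabla_1,\nabla_2$ denote gradients or Jacobians in the first and second arguments. The support function of a nonempty compact convex set $C$ is $s(x|C)=\max\{x^Tw:w\in C\}$, and $\partial s(x|C)=\{w\in C:x^Tw=s(x|C)\}$. Components are connected components and are nonempty. For $0\le\tau<1/l$ put
$$\Delta_\tau=\{\alpha\in\mathbf R^l:\alpha\geqq\tau e,\ \alpha^Te=1\}.$$

Consider the maximization of an $\mathbf R^l$-valued objective $G$, and a feasible point with value $\bar G$. For minimization the signs are reversed.

**Definition 2.1** The point is *efficient* if no feasible value $G\ne\bar G$ satisfies $G\geqq\bar G$. It is *properly efficient* [14] if there is $M_0>0$ such that, for any feasible value $G$ with $G_i>\bar G_i$, some $j$ satisfies $G_i-\bar G_i\le M_0(\bar G_j-G_j)$.

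**Definition 2.2** The point is *$\tau$-efficient* if no feasible value $G$ satisfies $\alpha^T(G-\bar G)>0$ for all $\alpha\in\Delta_\tau$.

This is an instance of Henig's enlargement of the ordering cone [15]. For $\tau=0$ it is weak efficiency. A properly efficient point is $\tau$-efficient whenever $\tau<1/(l(1+M_0))$. Indeed, suppose that $d=G-\bar G$ has a positive component, and let $d_j$ be its least component. Then $d_j<0$, and the $\alpha\in\Delta_\tau$ with $\alpha_i=\tau$ for $i\ne j$ gives $\alpha^Td\le d_j(1-(l-1)\tau(1+M_0))<0$. Recall also that an optimizer of a weighted sum with positive weights is properly efficient [14].

Let $\Xi$ be a closed convex set containing $0$, and put
$$r(b)=\max_{\xi\in\Xi}\{b^T\xi-\tfrac12|\xi|^2\}.\tag{1}$$
This is the construction behind Fukushima's regularized gap function [16]. The maximizer is the projection $\pi(b)$ of $b$ onto $\Xi$, and $r$ is $C^1$ with gradient $\pi$. We have $0\le r(b)\le b^T\pi(b)$, and $r(b)=0$ if and only if $b^T\xi\le0$ on $\Xi$. Strong concavity of the maximand for $b'$, evaluated at $\pi(b)$, gives
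$$\pi(b)^T(b-b')-\tfrac12|\pi(b)-\pi(b')|^2\ge r(b)-r(b').\tag{2}$$

We use two classical theorems.

* (Danskin [17].) Let $\Theta$ be compact and let $\Phi(x,\theta)$ and $\nabla_1\Phi$ be continuous. If $\Phi(x,\cdot)$ has a unique maximizer $\theta(x)$ in $\Theta$ for each $x$ in an open set, then $\max_\Theta\Phi(x,\cdot)$ is differentiable there, with gradient $\nabla_1\Phi(x,\theta(x))$.
* (Šura-Bura; see [18].) A compact component of a locally compact Hausdorff space has a neighbourhood base of compact open sets.

The following lemma takes the place of the Fritz John conditions. It produces exact Kuhn–Tucker points of perturbed problems whose objective vector is prescribed to first order.

**Lemma 2.1.** Let $K:\mathbf R^n\times\mathbf R^N\to\mathbf R^l$ be $C^2$, let $U\subset\mathbf R^n$ be bounded and open, and put
$$X=\mathbf R^n_+\cap\overline U,\qquad Z=\{x\in X:K(x,0)=0\}.$$
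Let $\alpha\in\mathbf R^l$ satisfy $\alpha^TK(\cdot,0)\ge0$ on $X$. Fix $x^*\in Z$ and put
$$A=\nabla_1K(x^*,0),\qquad B=\nabla_2K(x^*,0),\qquad h(x)=(\nabla_2K(x,0)-B)^T\alpha.$$
Let $\Theta\subset\mathbf R^N$ be compact and convex, $\theta^*\in\Theta$ and $\kappa>0$. Suppose that
$$M(x)=\max_{\theta\in\Theta}\{\theta^Th(x)-\tfrac\kappa2|\theta-\theta^*|^2\}$$
is nonnegative on $Z$ and positive on $Z\cap\partial U$. Let $a\geqq0$ satisfy $\alpha^TAa=0$, and put $\zeta=Aa+B\theta^*$.

Then for small $t>0$ there are $x_t\in X$, $\theta_t\in\Theta$ and $\lambda_t\in\mathbf R^l$ such that
$$p_t:=\nabla_1K(x_t,t\theta_t)^T\lambda_t\geqq0,\qquad x_t^Tp_t=0,\tag{3}$$
and, as $t\to0$,
$$\lambda_t\to\alpha,\qquad\operatorname{dist}(x_t,Z)\to0,\qquad K(x_t,t\theta_t)=t\zeta+o(t).\tag{4}$$

**Proof.** Since $M(x^*)=0$, we have $x^*\in U$. Put $E_t(x,\theta)=t^{-1}K(x,t\theta)-\zeta$ and
$$\Phi_t(x,\theta)=t^{-1}\alpha^TK(x,t\theta)-\alpha^TB\theta-\tfrac\kappa2|\theta-\theta^*|^2+\tfrac\delta2|E_t(x,\theta)|^2 .$$
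The Hessian of $\Phi_t$ in $\theta$ is
$$t\nabla_{22}(\alpha^TK)-\kappa I+\delta\Big[\nabla_2K^T\nabla_2K+\sum_i(K_i-t\zeta_i)\nabla_{22}K_i\Big],$$
evaluated at $(x,t\theta)$. The bracket is bounded for $x\in\overline U$, $\theta\in\Theta$ and $0<t\le1$. Fix $\delta>0$ so small that $\delta\|B\|^2\le\kappa$ and that this Hessian is at most $-\frac\kappa2I$ for all small $t$. By Danskin's theorem, the continuous function $\Psi_t(x)=\max_\Theta\Phi_t(x,\cdot)$ is differentiable on $U$. Let $x_t$ minimize $\Psi_t$ over $X$, and let $\theta_t$ maximize $\Phi_t(x_t,\cdot)$.

For small $t$ we have $x^*+ta\in X$ and, uniformly in $\theta$,
$$\Phi_t(x^*+ta,\theta)=-\tfrac\kappa2|\theta-\theta^*|^2+\tfrac\delta2|B(\theta-\theta^*)|^2+O(t)\le O(t).$$
Hence $\Psi_t(x_t)\le O(t)$. Let $\hat\theta_t$ attain $M(x_t)$. Taylor's formula applied to $\Phi_t(x_t,\hat\theta_t)$, together with $\alpha^TK(x_t,0)\ge0$, gives
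$$M(x_t)+\tfrac\delta2|E_t(x_t,\hat\theta_t)|^2\le O(t).\tag{5}$$
The function $M$ is continuous on the compact set $X$. Thus $E_t(x_t,\hat\theta_t)$ is bounded, and $K(x_t,0)=O(t)$. Every cluster point of $x_t$ therefore lies in $Z$. By (5) it satisfies $M\le0$, so it lies in $U$ and satisfies $M=0$. Consequently $x_t\in U$ for small $t$, $\operatorname{dist}(x_t,Z)\to0$ and $M(x_t)\to0$. Now (5) gives $E_t(x_t,\hat\theta_t)\to0$.

It follows that
$$\nabla_2\Phi_t(x_t,\hat\theta_t)=h(x_t)-\kappa(\hat\theta_t-\theta^*)+\eta_t,\qquad\eta_t\to0 .$$
The optimality of $\hat\theta_t$ gives $[h(x_t)-\kappa(\hat\theta_t-\theta^*)]^T(\theta_t-\hat\theta_t)\le0$. By strong concavity,
$$0\le\Phi_t(x_t,\theta_t)-\Phi_t(x_t,\hat\theta_t)\le|\eta_t|\,|\theta_t-\hat\theta_t|-\tfrac\kappa4|\theta_t-\hat\theta_t|^2 .$$
So $\theta_t-\hat\theta_t\to0$. Since $E_t$ is Lipschitz in $\theta$, uniformly in $t$ and $x$, we get $E_t(x_t,\theta_t)\to0$.

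Put $\lambda_t=\alpha+\delta E_t(x_t,\theta_t)$. Then (4) holds and $\nabla\Psi_t(x_t)=p_t/t$. As $x_t\in U$ is a local minimizer of $\Psi_t$ on $\mathbf R^n_+$, (3) follows. ∎

## 3 Mixed type multiobjective symmetric duality

Split $x=(x^1,x^2)\in\mathbf R^n$ and $y=(y^1,y^2)\in\mathbf R^m$ into two blocks, either of which may be empty. For $i=1,\dots,l$, let $\varphi_i:\mathbf R^n\times\mathbf R^m\to\mathbf R$ be $C^2$, and let $C_i\subset\mathbf R^n$ and $D_i\subset\mathbf R^m$ be nonempty, compact and convex. The model of [7] is the case
$$\varphi_i(x,y)=f_i(x^1,y^1)+g_i(x^2,y^2),\qquad C_i=C_i^1\times C_i^2,\qquad D_i=D_i^1\times D_i^2 .$$

**Primal problem (MP):** Minimize $H=(H_1,\dots,H_l)$, where
$$H_i(x,y,z)=\varphi_i(x,y)+s(x|C_i)-y^Tz_i,$$
subject to $\lambda>0$, $\lambda^Te=1$ and
$$Q:=\sum_i\lambda_i[\nabla_2\varphi_i(x,y)-z_i]\leqq0,\quad(y^k)^TQ^k\ge0\ \ (k=1,2),\quad x\geqq0,\quad z_i\in D_i.\tag{6}$$

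**Dual problem (MD):** Maximize $G=(G_1,\dots,G_l)$, where
$$G_i(u,v,w)=\varphi_i(u,v)-s(v|D_i)+u^Tw_i,$$
subject to $\lambda>0$, $\lambda^Te=1$ and
$$P:=\sum_i\lambda_i[\nabla_1\varphi_i(u,v)+w_i]\geqq0,\quad(u^k)^TP^k\le0\ \ (k=1,2),\quad v\geqq0,\quad w_i\in C_i.\tag{7}$$

For $\alpha\in\Delta_0$, let $(\mathrm{MP})_\alpha$ and $(\mathrm{MD})_\alpha$ be the problems with constraints (6) and (7) and with $\lambda=\alpha$ fixed. As in [7], the given solution is optimal in the problem with variable weights, and the conclusion concerns the other problem with fixed weights.

We use the following generalized convexity conditions, required for all $\alpha\in\Delta_0$.

**(H1)** If $(u,v,w)$ is feasible for $(\mathrm{MD})_\alpha$, then $\alpha^TG(x,v,w)\ge\alpha^TG(u,v,w)$ for all $x\geqq0$.

**(H2)** If $(x,y,z)$ is feasible for $(\mathrm{MP})_\alpha$, then $\alpha^TH(x,v,z)\le\alpha^TH(x,y,z)$ for all $v\geqq0$.

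They follow from the $F$-convexity conditions below, required for all $x,v\geqq0$, all $u,y$, all $i$, and all $w_i\in C_i$, $z_i\in D_i$.

**(F1)** There are real convex functions $F(x,u;\cdot)$ with $F(x,u;a)+u^Ta\ge0$ for $a\geqq0$, and
$$\varphi_i(x,v)-\varphi_i(u,v)+(x-u)^Tw_i\ge F(x,u;\nabla_1\varphi_i(u,v)+w_i).$$

**(F2)** There are real convex functions $F'(v,y;\cdot)$ with $F'(v,y;c)+y^Tc\ge0$ for $c\geqq0$, and
$$\varphi_i(x,y)-\varphi_i(x,v)+(v-y)^Tz_i\ge F'(v,y;z_i-\nabla_2\varphi_i(x,y)).$$

Indeed, (F1) gives $\alpha^T[G(x,v,w)-G(u,v,w)]\ge F(x,u;P)\ge-u^TP\ge0$, and (F2) gives (H2) in the same way. The hypotheses of [7, Theorem 3.1], imposed on these ranges, give (F1) and (F2) by adding the functionals of the two blocks. Weak duality is the usual argument.

**Theorem 3.1** (Weak duality). Assume (H1) and (H2). If $(x,y,z)$ is feasible for $(\mathrm{MP})_\alpha$ and $(u,v,w)$ for $(\mathrm{MD})_\alpha$, then $\alpha^TG(u,v,w)\le\alpha^TH(x,y,z)$.

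**Proof.** We have
$$H_i(x,v,z)-G_i(x,v,w)=[s(x|C_i)-x^Tw_i]+[s(v|D_i)-v^Tz_i],\tag{8}$$
and both brackets are nonnegative. Hence $\alpha^TG(u,v,w)\le\alpha^TG(x,v,w)\le\alpha^TH(x,v,z)\le\alpha^TH(x,y,z)$. ∎

Now fix a feasible point $(\bar u,\bar v,\bar w,\bar\lambda)$ of (MD) with value $\bar G$, and a number $\tau$ with $0\le\tau<\min_i\bar\lambda_i$. Put $\psi(x)=G(x,\bar v,\bar w)-\bar G$ and
$$S=\{x\geqq0:\psi(x)=0\},\qquad\Lambda=\{\alpha\in\Delta_\tau:\alpha^T\psi\ge0\text{ on }\mathbf R^n_+\}.$$
We call $S$ the *contact set*. It is closed, and it contains $\bar u$ if $\bar u\geqq0$. The set $\Lambda$ is compact and convex, and under (H1) it contains $\bar\lambda$.

**Definition 3.1** A point $x\in S$ is a *common solution* if there are $\alpha\in\Delta_\tau$ and $z$ such that $(x,\bar v,\bar w)$ is feasible for $(\mathrm{MD})_\alpha$, $(x,\bar v,z)$ is feasible for $(\mathrm{MP})_\alpha$, and $H_i(x,\bar v,z)=\bar G_i$ whenever $\alpha_i>0$.

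To define the residual, put $\bar\sigma_i=s(\bar v|D_i)$ and
$$\Xi=\{\xi=(v-\bar v,\,w-\bar w,\,\sigma-\bar\sigma):\ v\geqq0,\ w_i\in C_i,\ \sigma_i\ge s(v|D_i)\}.$$
This set is closed and convex and contains $0$. For arbitrary $\xi=(v-\bar v,w-\bar w,\sigma-\bar\sigma)$ let
$$L_i(u,\xi)=\varphi_i(u,v)-\sigma_i+u^Tw_i-\bar G_i .$$
Then $L$ is $C^2$, $L(\cdot,0)=\psi$, and $G(u,v,w)-\bar G\geqq L(u,\xi)$ for $\xi\in\Xi$. Put
$$p(\alpha,x)=\nabla\psi(x)^T\alpha,\qquad b(\alpha,x)=\nabla_2L(x,0)^T\alpha=\Big(\sum_i\alpha_i\nabla_2\varphi_i(x,\bar v),\ (\alpha_ix)_{i},\ -\alpha\Big).$$
With $r$ as in (1), define
$$R(\alpha,x)=r(b(\alpha,x)),\qquad\rho(x)=\min_{\alpha\in\Lambda}R(\alpha,x)\quad(x\in S).$$
Under (H1), the *residual* $\rho:S\to[0,\infty)$ is well defined and continuous. It involves no second derivatives.

Replacing $\varphi_i$ by $(y,x)\mapsto-\varphi_i(x,y)$ and exchanging $C_i$ with $D_i$ interchanges (MP) and (MD), (H1) and (H2), and (F1) and (F2). In this way a feasible point $(\bar x,\bar y,\bar z,\bar\lambda)$ of (MP) with value $\bar H$ acquires a contact set $S'=\{y\geqq0:H(\bar x,y,\bar z)=\bar H\}$, a residual $\rho'$ and a notion of common solution.

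**Theorem 3.2** (Strong duality). Assume (H2), and let $(\bar x,\bar y,\bar z,\bar\lambda)$ be $\tau$-efficient for (MP), where $0\le\tau<\min_i\bar\lambda_i$.

(a) Every bounded component of a sublevel set of $\rho'$ contains a common solution.

(b) The set of common solutions is nonempty and bounded if and only if the set of minimizers of $\rho'$ on $S'$ is nonempty and bounded.

(c) The conditions in (b) hold if $S'$ is nonempty and bounded. They also hold if $S'\neq\emptyset$, (F1) holds, and some $x^\circ\geqq0$ satisfies $\max_i[\varphi_i(x^\circ,y)-s(y|D_i)]\to-\infty$ as $|y|\to\infty$ in $S'$.

(d) Under (H1), the dual point given by a common solution is weakly efficient for $(\mathrm{MD})_\alpha$. If $\tau>0$, it is properly efficient for $(\mathrm{MD})_\alpha$ and has value $\bar H$.

By the symmetry just described, this is equivalent to the following theorem, which is our main result.

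**Theorem 3.3** (Converse duality). Assume (H1), and let $(\bar u,\bar v,\bar w,\bar\lambda)$ be $\tau$-efficient for (MD), where $0\le\tau<\min_i\bar\lambda_i$.

(a) For every $\gamma$, every bounded component of $\{x\in S:\rho(x)\le\gamma\}$ contains a common solution.

(b) The set of common solutions is nonempty and bounded if and only if the set of minimizers of $\rho$ on $S$ is nonempty and bounded.

(c) The conditions in (b) hold if $S$ is nonempty and bounded. They also hold if $S\ne\emptyset$, (F2) holds, and some $v^\circ\geqq0$ satisfies the Slater type condition
$$\min_i\,[\varphi_i(x,v^\circ)+s(x|C_i)]\to+\infty\quad\text{as }|x|\to\infty,\ x\in S.\tag{9}$$

(d) Under (H2), the primal point $(x,\bar v,z)$ given by a common solution is weakly efficient for $(\mathrm{MP})_\alpha$. If $\tau>0$, it is properly efficient for $(\mathrm{MP})_\alpha$ and has value $\bar G$.

**Remark 3.1.** The theorem applies to every weakly efficient solution with $\tau=0$, and to every properly efficient solution with all small $\tau>0$. Parts (a) and (b) use (H1) only for $(v,w)=(\bar v,\bar w)$.

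We first identify the zeros of the residual.

**Lemma 3.1.** Let $x\in S$ and $\alpha\in\Delta_\tau$.

(i) $R(\alpha,x)=0$ if and only if there is $z$ such that $(x,\bar v,z)$ is feasible for $(\mathrm{MP})_\alpha$ and $H_i(x,\bar v,z)=\bar G_i$ whenever $\alpha_i>0$.

(ii) Under (H1), the following are equivalent: $\alpha\in\Lambda$; $p(\alpha,x)\geqq0$ and $x^Tp(\alpha,x)=0$; $(x,\bar v,\bar w)$ is feasible for $(\mathrm{MD})_\alpha$.

In particular, under (H1) the common solutions are exactly the zeros of $\rho$.

**Proof.** (i) Put $q=\sum_i\alpha_i\nabla_2\varphi_i(x,\bar v)$. The equation $R(\alpha,x)=0$ means that
$$q^T(v-\bar v)+\sum_i\alpha_ix^T(w_i-\bar w_i)-\sum_i\alpha_i(\sigma_i-\bar\sigma_i)\le0\quad\text{on }\Xi.\tag{10}$$
Suppose that (10) holds. Varying $w_i$ gives $x^T\bar w_i=s(x|C_i)$ when $\alpha_i>0$. Taking $\sigma_i=s(v|D_i)$ shows that $\bar v$ minimizes $\sum_i\alpha_is(v|D_i)-q^Tv$ over $v\geqq0$. By the subdifferential sum rule there are $z_i\in\partial s(\bar v|D_i)$ such that $Q=q-\sum_i\alpha_iz_i\leqq0$ and $\bar v^TQ=0$. The last equation holds in each block, so (6) is satisfied. The equalities $H_i=\bar G_i$ follow from (8).

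Conversely, suppose that such a $z$ exists. Both brackets in (8) vanish when $\alpha_i>0$, so the left side of (10) is at most $Q^T(v-\bar v)$. This is nonpositive by (6).

(ii) If $\alpha\in\Lambda$, then $x$ minimizes $\alpha^T\psi$ over $\mathbf R^n_+$, which gives the second condition. The second gives the third because $x\geqq0$. The third gives the first by (H1). ∎

**Proof of Theorem 3.3.** (a) Let $\Gamma$ be a bounded component of the closed set $S_\gamma=\{x\in S:\rho(x)\le\gamma\}$, and suppose that $\rho>0$ on $\Gamma$. We construct feasible points that contradict $\tau$-efficiency.

*Step 1: localization.* By the theorem of Šura-Bura, $\Gamma$ lies in a compact, relatively open subset $N_0$ of $S_\gamma$ on which $\rho>0$. Since $S_\gamma\setminus N_0$ is closed, there is a bounded open set $U\supset N_0$ with $\overline U\cap S_\gamma=N_0$. Put $Z=S\cap\overline U$ and $\rho_0=\min_Z\rho$. Then $\rho_0>0$, and $\rho>\rho_0$ on the compact set $Z\cap\partial U$.

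*Step 2: choice of a point and of weights.* By Lemma 3.1(ii), the function
$$W(\alpha,x)=\sum_{j=1}^n\sqrt{p_j(\alpha,x)}+\sum_{i=1}^l\sqrt{\alpha_i-\tau}$$
is defined and continuous on $\Lambda\times Z$. Let $W_0$ be its maximum. Choose $\varepsilon>0$ such that $2\varepsilon W_0<\rho_0$ and $\rho>\rho_0+2\varepsilon W_0$ on $Z\cap\partial U$. Let $(\alpha,x^*)$ minimize
$$J=R-2\varepsilon W$$
over $\Lambda\times Z$. Since $J(\alpha,x^*)\le\rho_0$, we have
$$J(\alpha,x)\ge J(\alpha,x^*)\ \text{ on }Z,\quad\text{with strict inequality on }Z\cap\partial U.\tag{11}$$

We claim that $\alpha>\tau e$. Replace $\alpha$ by $(1-s)\alpha+s\bar\lambda\in\Lambda$, with $s>0$ small. Then $R$ changes by $O(s)$. Each square root in $W$ is nonnegative and concave on $\Lambda$, so it decreases by at most $O(s)$. If $\alpha_i=\tau$, the corresponding root increases by $\sqrt{s(\bar\lambda_i-\tau)}$. Then $J$ decreases for small $s$, which is impossible.

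*Step 3: an improving vector.* Put
$$A=\nabla\psi(x^*),\quad B_0=\nabla_2L(x^*,0),\quad p^*=A^T\alpha,\quad b^*=B_0^T\alpha,\quad\xi^*=\pi(b^*).$$
Let $A_j$ be the $j$th column of $A$, and let $I=\{j:p_j^*>0\}$. Then $x^*_j=0$ for $j\in I$. Define
$$c_j^*=\varepsilon/\sqrt{p_j^*}\quad(j\in I),\qquad\beta_i=\varepsilon/\sqrt{\alpha_i-\tau}\quad(i=1,\dots,l).$$
Let $\mu\in\mathbf R^l$ be orthogonal to $e$ and to all $A_j$ with $j\notin I$. By Lemma 3.1(ii), $\alpha+s\mu\in\Lambda$ for small $|s|$, and the roots with $j\notin I$ remain zero along this line. Differentiating $J(\alpha+s\mu,x^*)$ at $s=0$ gives
$$\mu^T\Big(B_0\xi^*-\sum_{j\in I}c_j^*A_j-\beta\Big)=0.$$
So the vector in parentheses is a linear combination of $e$ and the $A_j$, $j\notin I$. Thus there are $\nu\in\mathbf R$ and $d\in\mathbf R^n$, with $d_j=-c_j^*$ for $j\in I$, such that
$$\zeta:=B_0\xi^*+Ad=\nu e+\beta .$$
For every $\alpha'\in\Delta_\tau$ we obtain
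$$\begin{aligned}\alpha'^T\zeta&=\alpha^T\zeta+(\alpha'-\alpha)^T\beta\ \ge\ b^{*T}\xi^*-\sum_{j\in I}c_j^*p_j^*-\sum_i(\alpha_i-\tau)\beta_i\\&\ge R(\alpha,x^*)-\varepsilon W(\alpha,x^*)\ \ge\ \rho_0/2 .\end{aligned}\tag{12}$$
For $j\notin I$ put $c_j^*=1+|d_j|$. Then $c^*>0$, and $a=d+c^*$ satisfies $a\geqq0$ and $p^{*T}a=0$.

*Step 4: a scalar inequality.* Let $\kappa=\min\{1,\ \min_j4\varepsilon^2/(9c_j^{*3})\}$. We claim that for each $j$ and each $p\ge0$ there is $c\in[0,4c_j^*]$ with
$$-c(p-p_j^*)-\tfrac\kappa2(c-c_j^*)^2\ge-2\varepsilon\big(\sqrt p-\sqrt{p_j^*}\big).\tag{13}$$
Suppose first that $p_j^*=0$. If $c_j^*\sqrt p\le2\varepsilon$, take $c=c_j^*$. Otherwise take $c=0$, and use $\frac\kappa2c_j^{*2}\le4\varepsilon^2/c_j^*<2\varepsilon\sqrt p$.

If $p_j^*>0$, write $p=s^2p_j^*$ with $s\ge0$, and take $c=4c_j^*/(1+s)^2$. Then
$$2\varepsilon\big(\sqrt p-\sqrt{p_j^*}\big)-c(p-p_j^*)=\frac{2\varepsilon^2}{c_j^*}\,\frac{(s-1)^2}{1+s},$$
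$$(c-c_j^*)^2=c_j^{*2}\,\frac{(s-1)^2(3+s)^2}{(1+s)^4}\le9c_j^{*2}\,\frac{(s-1)^2}{1+s}.$$
The choice of $\kappa$ gives (13).

*Step 5: construction of feasible points.* Let $\Xi_0$ be the intersection of $\Xi$ with a closed ball containing $\pi(b(\alpha,x))$ for all $x\in Z$. We apply Lemma 2.1 with
$$\theta=(\xi,c),\qquad K(x,\theta)=L(x-c,\xi),\qquad\Theta=\Xi_0\times\prod_j[0,4c_j^*],\qquad\theta^*=(\xi^*,c^*).$$
Here $\alpha^TK(\cdot,0)=\alpha^T\psi\ge0$ on $\mathbf R^n_+$. Also $B=(B_0,-A)$, so that $Aa+B\theta^*=\zeta$, and
$$h(x)=\big(b(\alpha,x)-b^*,\ p^*-p(\alpha,x)\big).$$
For $x\in Z$, take $\xi=\pi(b(\alpha,x))$, and choose $c_j$ by (13) with $p=p_j(\alpha,x)$. Adding (2) and the inequalities (13), and using $\kappa\le1$, gives
$$M(x)\ge J(\alpha,x)-J(\alpha,x^*).$$
By (11), the hypotheses of Lemma 2.1 hold.

Let $x_t$, $\theta_t=(\xi_t,c_t)$, $\lambda_t$ and $p_t$ be given by the lemma. Put $u_t=x_t-tc_t$. For $t\le1$ we have $t\xi_t\in\Xi$; write $t\xi_t=(v_t-\bar v,w_t-\bar w,\sigma_t-\bar\sigma)$. For small $t$ we have $\lambda_t>0$, because $\alpha>0$. By (3),
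$$p_t=\sum_i\lambda_{t,i}[\nabla_1\varphi_i(u_t,v_t)+w_{t,i}]\geqq0,\qquad(u_t^k)^Tp_t^k=-t(c_t^k)^Tp_t^k\quad(k=1,2).\tag{14}$$
The last expression is nonpositive since $c_t\geqq0$. Hence $(u_t,v_t,w_t,\lambda_t/e^T\lambda_t)$ is feasible for (MD). By (4),
$$G(u_t,v_t,w_t)-\bar G\geqq L(u_t,t\xi_t)=t\zeta+o(t).$$
In view of (12), this contradicts $\tau$-efficiency. So $\rho$ vanishes somewhere on $\Gamma$, and Lemma 3.1 gives (a).

(b) A nonempty bounded set of minimizers is a sublevel set with bounded components. By (a), $\min\rho=0$, so the minimizers are the common solutions. Conversely, if common solutions exist, they are exactly the minimizers of $\rho$, by Lemma 3.1.

(c) If $S$ is nonempty and bounded, it is compact and (b) applies. In the other case it suffices to show that $\rho(x)\to\infty$ as $|x|\to\infty$ in $S$.

The finite convex function $c\mapsto F'(v^\circ,\bar v;c)+\bar v^Tc$ is nonnegative on $\mathbf R^m_+$. The convex program of minimizing it there has finite value and a strictly feasible point, so it has a Lagrange multiplier $y^\circ\geqq0$ [19, Theorem 28.2]. Thus
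$$F'(v^\circ,\bar v;c)\ge(y^\circ-\bar v)^Tc\qquad\text{for all }c\in\mathbf R^m .$$
Fix any $z_i\in D_i$. Then (F2) gives, for all $x\geqq0$,
$$\nabla_2\varphi_i(x,\bar v)^T(y^\circ-\bar v)\ge\varphi_i(x,v^\circ)-\varphi_i(x,\bar v)+(y^\circ-v^\circ)^Tz_i .$$
In (1), take the point $\xi\in\Xi$ with $v=y^\circ$, $w_i\in\partial s(x|C_i)$ and $\sigma_i=s(y^\circ|D_i)$. Its norm is bounded independently of $x$. Moreover, $\varphi_i(x,\bar v)+x^T\bar w_i$ is constant on $S$. Hence
$$R(\alpha,x)\ge\sum_i\alpha_i[\varphi_i(x,v^\circ)+s(x|C_i)]-\text{const}\qquad(\alpha\in\Lambda,\ x\in S),$$
and (9) applies.

(d) We have $\alpha^TH(x,\bar v,z)=\alpha^TG(x,\bar v,\bar w)$. By Theorem 3.1, $(x,\bar v,z)$ minimizes $\alpha^TH$ in $(\mathrm{MP})_\alpha$, so it is weakly efficient. If $\tau>0$, then $\alpha>0$, which gives proper efficiency and $H=\bar G$. ∎

The next theorem preserves the weights. Its assumptions on $\psi$ are local, and (H1) is not required.

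**Theorem 3.4** (Converse duality with the same weights). Let $(\bar u,\bar v,\bar w,\bar\lambda)$ be weakly efficient for (MD), and let $\Gamma$ be a bounded component of $\{x\in S:R(\bar\lambda,x)\le\gamma\}$. Suppose that for some open set $V\supset\Gamma$:

(i) $\bar\lambda^T\psi\ge0$ on $V\cap\mathbf R^n_+$;

(ii) $p(\bar\lambda,\cdot)$ has a constant value $\bar p$ on $S\cap V$;

(iii) for each $x\in S\cap V$, the only $\alpha\in\Delta_0$ with $p^k(\alpha,x)\in\mathbf R_+\bar p^k$ for $k=1,2$ is $\bar\lambda$.

Then there are $x\in\Gamma$ and $z$ such that $(x,\bar v,\bar w,\bar\lambda)$ is feasible for (MD), $(x,\bar v,z,\bar\lambda)$ is feasible for (MP), and both have value $\bar G$. Under (H1) and (H2), the latter point is properly efficient for $(\mathrm{MP})_{\bar\lambda}$.

**Proof.** By (i), each $x\in\Gamma$ is a local minimizer of $\bar\lambda^T\psi$ on the orthant, so $(x,\bar v,\bar w,\bar\lambda)$ is feasible. By Lemma 3.1(i) and Theorem 3.1, it suffices to find a zero of $R(\bar\lambda,\cdot)$ in $\Gamma$.

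Suppose that there is none. Step 1, applied to $R(\bar\lambda,\cdot)$, gives a bounded open $U$ with $\overline U\subset V$, and a minimizer $x^*$ of $R(\bar\lambda,\cdot)$ on $Z=S\cap\overline U$. The minimum is positive and is not attained on $\partial U$. Define $A,B_0,\xi^*$ as in Step 3, with $\alpha=\bar\lambda$.

We claim that the following system in $(s,d)$ is solvable:
$$s>0,\qquad sB_0\xi^*+Ad>0,\qquad(\bar p^k)^Td^k<0\ \text{ for each }k\text{ with }\bar p^k\ne0 .$$
Otherwise Gordan's theorem of the alternative gives nonnegative multipliers $\nu_0,\alpha,\nu_k$, not all zero, with $\alpha^TB_0\xi^*=-\nu_0$ and $p^k(\alpha,x^*)=\nu_k\bar p^k$ for $k=1,2$. Here we set $\nu_k=0$ if $\bar p^k=0$. If $\alpha=0$, all multipliers vanish. So we may normalize $\alpha\in\Delta_0$, and (iii) gives $\alpha=\bar\lambda$. But $\bar\lambda^TB_0\xi^*\ge R(\bar\lambda,x^*)>0$, a contradiction.

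Take a solution with $s=1$, and put $\zeta=B_0\xi^*+Ad>0$. Let $c_j^*=-d_j$ in the blocks with $\bar p^k\ne0$, and $c_j^*=|d_j|$ in the others. Then $a=d+c^*\geqq0$ and $\bar p^Ta=0$. Apply Lemma 2.1 as in Step 5, with $\Theta=\Xi_0\times\{c^*\}$ and $\kappa=1$. Its hypotheses hold because (ii) and (2) give $M(x)\ge R(\bar\lambda,x)-R(\bar\lambda,x^*)$ on $Z$.

By (4) and (ii), $p_t\to\bar p$. For small $t$, the last expression in (14) is therefore negative in a block with $\bar p^k\ne0$. In the other blocks it is nonpositive, since $c^{*k}\geqq0$. We obtain feasible points with $G-\bar G\geqq t\zeta+o(t)>0$, contrary to weak efficiency. ∎

**Remark 3.2.** Conditions (i) and (ii) hold if $\bar\lambda^T\psi$ is convex. Indeed, (7) then gives $\bar\lambda^T\psi\ge0$ on the orthant, and the gradient of a differentiable convex function is constant on its set of minimizers over a convex set [20]. Condition (iii) holds if, on $S\cap V$, the $l$ gradients $\nabla\psi_i$ are linearly independent in just one block. It also holds if $\bar p=0$ and these gradients have rank $l-1$ there.

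## 4 Special cases

In this section, we compare the theorems with known results and test their hypotheses. Except in (i), we take $C_i=\{0\}$, $D_i=\{0\}$ and a single block.

**(i) The theorem of Li and Gao.** Assume the definiteness and independence conditions of [7, Theorem 3.3], the latter for the vectors $\nabla_1f_i+\bar w_i^1$ and $\nabla_1g_i+\bar w_i^2$ used in its proof. These conditions imply $\bar u\geqq0$ [7, (44)], so $\bar u\in S$. Put $\bar p=p(\bar\lambda,\bar u)$.

If the Hessians are positive definite, $\bar u$ is a strict local minimizer of $\bar\lambda^T\psi$ on the orthant. If they are negative definite and (H1) holds, $\bar u$ is a minimizer, so $\bar p^Td>0$ for every nonzero feasible direction $d$. Again $\bar u$ is a strict local minimizer. In both cases Theorem 3.4 applies with $\Gamma=\{\bar u\}$, and returns the same point and the same weights. Thus, under (H1) and (H2), the situation of [7] is that of an isolated point of $S$. We do not recover the feasibility assertion of [7] for negative definite Hessians without (H1).

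**(ii) Bi-affine kernels.** Let $\varphi_i=a_i^Tx+b_i^Ty+x^TT_iy$. Then (F1) and (F2) hold with $F(x,u;a)=(x-u)^Ta$ and $F'(v,y;c)=(v-y)^Tc$. All Hessians $\nabla_{11}\varphi_i$ vanish, so [7] does not apply. Suppose that some $v^\circ\geqq0$ satisfies $a_i+T_iv^\circ>0$ for all $i$. Then (9) holds. By Theorem 3.3, every properly efficient solution of (MD) with $\bar u\geqq0$ has the same value as a properly efficient solution of $(\mathrm{MP})_\alpha$ for some $\alpha>0$.

**(iii) The Kuhn–Tucker theorem.** Let $l=1$ and $\varphi(x,y)=f(y)-x^Tg(y)$, with $f,g$ of class $C^2$. Then (H1) holds. A maximizer $\bar v$ of $f$ on $\{v\geqq0:g(v)\leqq0\}$ gives the solution $(0,\bar v)$ of (MD). The contact set is the cone $\{x\geqq0:x^Tg(\bar v)=0\}$, and the common solutions are the Kuhn–Tucker multipliers. If some $v^\circ\geqq0$ satisfies $\nabla g_j(\bar v)^T(v^\circ-\bar v)<0$ for all active $j$, taking $v=v^\circ$ in (1) shows that $\rho$ is coercive. So Theorem 3.3(b) contains the classical existence and boundedness of multipliers under this Mangasarian–Fromovitz condition [13].

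In the remaining cases $n=m=1$.

**(iv) The point and the weights may both have to change.** Let $\chi(x)=\max\{x-2,0\}^3$ and
$$\varphi_i=\chi(x)+(y-1)(x-a_i),\qquad(a_1,a_2)=(1,5).$$
These kernels are convex in $x$ and affine in $y$. At dual feasible points, convexity gives $\frac34G_1+\frac14G_2\le(u-2)P\le0$. Hence $\bar u=0$, $\bar v=1$, $\bar\lambda=(\frac12,\frac12)$ is properly efficient, with $\bar G=0$ and $S=[0,2]$. On $S$, all first and second derivatives of $\psi$ vanish.

In accordance with Theorem 3.3, each $x=1+4\alpha_2$ with $0<\alpha_2\le\frac14$ gives a point $(x,1)$ that is feasible for both $(\mathrm{MP})_\alpha$ and $(\mathrm{MD})_\alpha$ and has value $0$. The original point cannot be used, since primal feasibility with $x=0$ forces $y\le0$ and $H>0$. Nor can the original weights, since in $(\mathrm{MP})_{\bar\lambda}$ we have $x\le3$ and $\bar\lambda^TH\ge\chi(x)+3-x>0$.

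**(v) Boundedness cannot be omitted.** Let $l=1$ and $\varphi=(y-1)-x(y-1)^2$. Then (F1) and (F2) hold. Dual feasibility forces $v=1$, so $\bar G=0$, $S=[0,\infty)$ and $\rho\equiv\frac12$. Primal feasibility forces $x>0$ and $y=1+1/(2x)$, so $H=1/(4x)>0$.

**(vi) Nonemptiness of $S$ is not automatic.** Let $\varphi_{1}=\sqrt{1+x^2}+2x$ and $\varphi_{2}=\sqrt{1+x^2}-2x$. Both have positive second derivatives in $x$, and every $u$ is dual feasible for suitable $\lambda>0$. Since $\varphi_1'\in(1,3)$ and $\varphi_2'\in(-3,-1)$, every dual feasible point is properly efficient. For $\bar u=-1$ we have $S=\emptyset$, and $\bar G_1=\sqrt2-2<1\le H_1$ at all primal feasible points.

**(vii) Condition (H1) cannot be omitted.** Let $l=1$ and
$$\varphi=\tfrac13(x-1)^3+(x-1)(y-1)^2+\tfrac14\sin(y-1).$$
Apart from $(1,1)$, all dual feasible points have $u\le0$ and $G\le-\frac1{12}$. So $(1,1)$ is optimal and $S=\{1\}$. But $\nabla_2\varphi(1,1)=\frac14>0$, so there is no common solution.

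**(viii) Efficiency alone does not give positive weights.** Let $\varphi_1=x^2-(y-1)^2$ and $\varphi_2=x^2+y$. Dual feasibility forces $u=0$. The point $(0,1)$ is efficient, and $S=\{0\}$. It is feasible for $(\mathrm{MP})_\alpha$ only when $\alpha=(1,0)$.
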